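\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\SV}{\mathsf{SV}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\evs}{\overline{\mu}}
\DeclareMathOperator{\st}{start}
\DeclareMathOperator{\en}{end}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\play}{play}
\DeclareMathOperator{\wait}{wait}

\begin{document}

\title{Controller Synthesis for Timeline-based Games via Medians}
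\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Timeline-based games model a controller that has to meet temporal constraints,
over discrete time, against a nondeterministic environment. Acampora, Geatti,
Gigante, Montanari, and Picotti showed that the solution plans of a
timeline-based planning problem are recognized by a deterministic automaton of
doubly exponential size, and hence that controllers can be synthesized in doubly
exponential time. This article gives a short, self-contained proof of their
theorem. The automaton is the ordinary subset construction, nested twice. Its
reachable part is only doubly exponential because the pointwise median of three
partial matches of a conjunction of constraints is again a partial match.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In \emph{timeline-based planning}~\cite{Mus94,COU16}, a system is described by
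state variables, each of which holds a sequence of values over consecutive time
intervals, called \emph{tokens}. The allowed behaviors are specified by
\emph{synchronization rules}. A rule says that for every token of a given kind,
the \emph{trigger}, there exist other tokens lying in one of several prescribed
temporal configurations. In a \emph{timeline-based game}~\cite{GMO20}, the plan
is built jointly by a controller and its environment. Throughout the paper, time
is discrete and constants are written in binary.

Deciding the winner of such a game is 2EXPTIME-complete~\cite{GMO20}. Acampora,
Geatti, Gigante, Montanari, and Picotti~\cite{AGG24} showed how to synthesize a
controller within the same bound. Their main theorem provides, for every
planning problem, a \emph{deterministic} finite automaton (DFA) of doubly
exponential size that accepts exactly the solution plans.

The difficulty lies in the quantifier alternation. A partly matched
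configuration can be summarized by one of exponentially many \emph{profiles}. To
follow one trigger deterministically, an automaton keeps a set of profiles. To
follow all triggers, it keeps a set of such sets, which seems to require triply
exponentially many states. The construction of~\cite{AGG24} avoids this by
treating recent and old triggers differently. It lets the data of one old
trigger replace those of another, and it keeps further records of which
disjuncts still serve the same triggers.

We show that nothing has to be avoided: the naive automaton has only doubly
exponentially many \emph{reachable} states. Take three partial matches of one
disjunct, triggered at times $i_1\le i_2\le i_3$, and suppose that the outer two
have the same profile. Their pointwise median is a partial match with that
profile, and it is triggered at $i_2$. Thus, among the triggers that have a
partial match of this disjunct, those admitting a given profile form an
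interval. Exponentially many intervals cut a line into exponentially many
pieces, so only exponentially many different sets of profiles are present at any
one time.

This proves the theorem of~\cite{AGG24} with no restriction on the rules. The
time window, the difference bound matrices, the residual structures, and the
replacement of triggers used there all disappear. Since our automaton never
discards a trigger, its correctness is a direct induction on the input.

Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:preliminaries} fixes the definitions.
Section~\ref{sec:automaton} contains the new proof, Section~\ref{sec:games}
derives the synthesis procedure, and Section~\ref{sec:conclusions} concludes.
The appendix, on which nothing else depends, sharpens the size bound when rules
have few disjuncts and small constants.

\section{Related work}
\label{sec:related}

The formal setting goes back to Cialdea Mayer, Orlandini, and
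Umbrico~\cite{COU16}. Della Monica et al.~\cite{DGMS18} recognized solution
plans by nondeterministic automata of doubly exponential size. Gigante et
al.~\cite{GMC18,GMO20} introduced timeline-based games and solved them by model
checking a finite game structure, whose states are labeled according to the
rules they satisfy. Section~\ref{sec:games} uses the same labeling, together
with the classical attractor construction~\cite{Tho95}, and claims no new idea.

The closest work is~\cite{AGG24}, with its conference version~\cite{AGG22}. Our
partial matches are essentially the partial matching functions
of~\cite[Lemma~4.8]{AGG24}, and our profiles play the role of their matching
structures. Moreover, the proof of~\cite[Lemma~4.10]{AGG24} combines two partial
matches by a pointwise minimum, in order to justify replacing one trigger by
another. That argument is the nearest ancestor of our median lemma.

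Closure under the median is a familiar property of monotone and, more generally,
connected row-convex constraints~\cite{JCC98,DBV99}. Our interval property is a
form of row convexity in the sense of van Beek and Dechter~\cite{vBD95}. Capping
elapsed times above the largest constant is standard for timed
automata~\cite{AD94}. The contribution of this paper is to use median closure to
count the reachable states of a nested subset construction.

For \emph{qualitative} problems, whose rules constrain only the order of
endpoints, Della Monica, Montanari, and Sala~\cite{DMS25} obtain singly
exponential DFAs when rules are both disjunction-free and unambiguous. They ask
whether both restrictions are needed. The appendix shows that, with plans
encoded as event sequences, the first one suffices.

\section{Preliminaries}
\label{sec:preliminaries}

We recall planning problems, games, and controllers, following~\cite{AGG24}.

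\subsection{Timeline-based planning}

\begin{defi}[State variable]
A \emph{state variable} $x$ consists of a finite domain $V_x$ and, for each
$v\in V_x$, a set $T_x(v)\subseteq V_x$ of possible next values, a pair $D_x(v)$
of lower and upper duration bounds, and a tag that declares $v$
\emph{controllable} or \emph{uncontrollable}.
\end{defi}

For a finite set $\SV$ of state variables, let $\Act$ be the set of
\emph{actions} $\st(x,v)$ and $\en(x,v)$, where $x\in\SV$ and $v\in V_x$. An
\emph{event} is a pair $(A,\delta)$ of a set $A\subseteq\Act$ and an integer
delay $\delta\ge1$. In a sequence of events, the actions of the $i$-th event
occur at \emph{time} $\delta_1+\dots+\delta_i$.

\begin{defi}[Event sequence]
\label{def:sequence}
A finite sequence $\evs$ of events is an \emph{event sequence} if the following
hold for each variable $x$.
\begin{enumerate}
\item List the actions on $x$ by time, with ends before starts inside an event.
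Then starts and ends alternate, and each end has the value of the preceding
start, if there is one.
\item An end on $x$ outside the last event shares its event with a start on $x$.
A start on $x$ outside the first event shares its event with an end on $x$.
\end{enumerate}
\end{defi}

A start and the following end on the same variable delimit a \emph{token}. A
variable is \emph{open} if the last action on it is a start. The sequence
\emph{respects the variables} if each token of $x$ with value $v$ has a duration
within $D_x(v)$, and $v'\in T_x(v)$ whenever $\en(x,v)$ and $\st(x,v')$ share an
event.

\begin{defi}[Synchronization rule]
A \emph{synchronization rule} has the form
\[
  a_0[x_0=v_0]\to\E_1\lor\dots\lor\E_k ,
\]
where each \emph{existential statement} $\E_j$ has the form
$\exists a_1[x_1=v_1]\dots a_m[x_m=v_m]\,.\,\mathsf{C}$. The \emph{terms} of
this statement are $\st(a)$ and $\en(a)$, for the token names
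$a\in\{a_0,\dots,a_m\}$. The clause $\mathsf{C}$ is a conjunction of
\emph{atoms} $T\le_{l,u}T'$, where $T,T'$ are terms, $l\in\mathbb{N}$,
$u\in\mathbb{N}\cup\{\infty\}$, and $l\le u$. A \emph{triggerless} rule has
$\top$ in place of the trigger $a_0[x_0=v_0]$, and has no name $a_0$.
\end{defi}

We write $V_\E$ for the set of terms of a statement $\E$. If $a$ is quantified
as $a[x=v]$, we put $\act(\st(a))=\st(x,v)$ and $\act(\en(a))=\en(x,v)$.

\begin{defi}[Semantics of rules]
\label{def:match}
A \emph{match} of $\E$ is a map $f$ from $V_\E$ to times such that:
\begin{itemize}
\item[(M1)] $\act(T)$ occurs at time $f(T)$, for each term $T$;
\item[(M2)] $f(\en(a))$ is the first time strictly after $f(\st(a))$ at which
$\act(\en(a))$ occurs, for each name $a$;
\item[(M3)] $l\le f(T')-f(T)\le u$, for each atom $T\le_{l,u}T'$.
\end{itemize}
A rule is \emph{satisfied} if, for each time $i$ at which $\st(x_0,v_0)$ occurs,
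one of its statements has a match with $f(\st(a_0))=i$. A triggerless rule is
satisfied if one of its statements has a match.
\end{defi}

\begin{defi}[Planning problem]
A \emph{timeline-based planning problem} is a pair $P=(\SV,\cS)$, with $\cS$ a
finite set of rules over $\SV$. A \emph{solution plan} is an event sequence that
respects the variables and satisfies all rules in $\cS$.
\end{defi}

We denote by $|P|$ the length of the description of $P$, and by $d$ the least
positive integer larger than all finite bounds in its atoms.

\begin{rem}
These are the conventions of the correctness proof in~\cite{AGG24}: quantified
tokens have both endpoints in the plan, and $T_x$ and $D_x$ are enforced.
Neither choice matters below. One may shrink $V_\E$ to any set containing
$\st(a_0)$ and the terms of the clause, imposing (M2) only on names that keep
both terms. One may also omit the check that the variables are respected.
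\end{rem}

\subsection{Timeline-based games}

\begin{defi}[Game]
A \emph{timeline-based game} is a tuple $G=(\SV_C,\SV_E,\cS,\cD)$. The disjoint
sets $\SV_C$ and $\SV_E$ contain the variables of the controller,
\emph{Charlie}, and of the environment, \emph{Eve}. The \emph{system rules}
$\cS$ and the \emph{domain rules} $\cD$ are rules over $\SV=\SV_C\cup\SV_E$.
\end{defi}

For a game, $d$ is computed from $\cS\cup\cD$. Charlie owns the starts on
$\SV_C$ and the ends of controllable values, and Eve owns the other actions.
Below, $A_C$ and $A_E$ are sets of actions owned by Charlie and Eve,
respectively.

\begin{defi}[Round]
A \emph{round} is a \emph{move} of Charlie followed by a \emph{reply} of Eve. It
has one of the following forms and effects on the current event sequence $\evs$.
\begin{enumerate}
\item $(\play(A_C),\play(A_E))$, with $A_C\ne\emptyset$ and only starts, adds
$A_C\cup A_E$ to the last event. If $\evs$ is empty, it creates the event
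$(A_C\cup A_E,1)$.
\item $(\play(A_C),\play(A_E))$, with $A_C\ne\emptyset$ and only ends, appends
$(A_C\cup A_E,1)$.
\item $(\wait(\delta_C),\play(\delta_E,A_E))$, with
$1\le\delta_E\le\delta_C\le d$ and only ends, appends $(A_E,\delta_E)$.
\end{enumerate}
Rounds of the first form are \emph{starting} and the others are \emph{ending}.
A round is \emph{applicable} if its outcome is an event sequence and if it is
ending exactly when all variables it mentions are open in $\evs$. The first
round must be starting.
\end{defi}

From now on, moves and replies are always those of applicable rounds. If no round
is applicable, we supply a dummy round that changes nothing. The sequences
reachable by rounds from the empty sequence $\varepsilon$ are the \emph{partial
plans}. A partial plan is \emph{successful} if it is a solution plan for
$(\SV,\cS)$, and \emph{admissible} if it is one for $(\SV,\cD)$.

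\begin{defi}[Strategies]
\label{def:winning}
A strategy for Charlie maps each partial plan to a move. A strategy for Eve maps
each partial plan and move to a reply. Together they determine a \emph{play}, an
infinite sequence of partial plans starting from $\varepsilon$. A strategy for
Eve is \emph{admissible} if its play against each strategy for Charlie contains
an admissible plan. A strategy for Charlie is \emph{winning} if its play against
each admissible strategy for Eve contains a successful plan.
\end{defi}

\subsection{Synthesis}

A \emph{controller} is a finite Moore machine that outputs a move of Charlie in
each state and changes state on reading Eve's reply. The \emph{synthesis
problem} asks whether Charlie has a winning strategy and, if so, for a
controller that implements one.

\section{A deterministic automaton for timeline-based planning}
\label{sec:automaton}

Fix a problem $P=(\SV,\cS)$. We construct a DFA $\cA_P$, bound its size
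(Theorem~\ref{thm:size}), and show that it accepts exactly the solution plans
(Theorem~\ref{thm:correct}).

\subsection{Plans as words}

The alphabet of $\cA_P$ is $\Sigma=2^{\Act}\times\{1,\dots,d\}$, as
in~\cite{AGG24}; longer gaps between events are split by empty events. To check
the rules, it is easier to read one time unit at a time. We \emph{expand} each
event $(A,\delta)$ into $\delta-1$ letters $\emptyset$ followed by the letter
$A$. This gives a word $w=A_1\cdots A_n$ over $2^{\Act}$, in which $A_s$ is the
set of actions occurring at time $s$. Definition~\ref{def:match} makes sense on
every word over $2^{\Act}$. A DFA for such words yields a DFA over $\Sigma$ with
the same states, by composing $\delta$ transitions for each event.

\subsection{Partial matches}

Fix a statement $\E$ and a word $w=A_1\cdots A_n$. Add to the clause the atom
$\st(a)\le_{1,\infty}\en(a)$ for each name $a$. By (M2), this does not change
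the matches. All finite bounds are still at most $d$.

An \emph{assignment} on $w$ is a map $f\colon V_\E\to\{1,\dots,n,\infty\}$,
where $\infty$ means that the term has not been placed yet. Of an assignment, we
only remember how long ago each term was placed.

\begin{defi}[Profile]
A \emph{profile} of $\E$ is a map $p\colon V_\E\to\{-1,0,\dots,d\}$. It is
\emph{complete} if it avoids the value $-1$. The profile of an assignment $f$ at
time $s$ is
\[
  p^f_s(T)=
  \begin{cases}
    \min(s-f(T),\,d) & \text{if } f(T)\le s,\\
    -1 & \text{otherwise.}
  \end{cases}
\]
\end{defi}

There are $N_\E=(d+2)^{|V_\E|}$ profiles of $\E$.

\begin{defi}[Partial match]
\label{def:partial}
A profile $p$ \emph{clashes} with a letter $A$ if one of the following holds:
\[
\begin{array}{llcll}
\text{(C1)} & p(T)\ge0 & \text{and} & p(T)<1,
  & \text{for a term $T$ with } \act(T)\notin A;\\
\text{(C2)} & p(\st(a))\ge1 & \text{and} & p(\en(a))<0,
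  & \text{for a name $a$ with } \act(\en(a))\in A;\\
\text{(C3)} & p(T')\ge0 & \text{and} & p(T)<l,
  & \text{for an atom } T\le_{l,u}T';\\
\text{(C4)} & p(T)\ge u & \text{and} & p(T')<0,
  & \text{for an atom } T\le_{l,u}T' \text{ with } u<\infty.
\end{array}
\]
An assignment $f$ is a \emph{partial match} of $\E$ on $w$ if there is no
$s\in\{1,\dots,n\}$ such that $p^f_s$ clashes with $A_s$.
\end{defi}

The four clashes describe a missing action, a skipped token end, a term placed
too early, and a missed deadline. For example, take the atom $T\le_{4,14}T'$ and
let $f(T)=6$. Placing $T'$ at time $8$ causes (C3) at time $8$. Leaving $T'$
unplaced causes (C4) at time $20$.

\begin{lem}[Median]
\label{lem:median}
The pointwise median $g$ of three partial matches $f_1,f_2,f_3$ of $\E$ on $w$
is a partial match. At each time, its profile is the pointwise median of their
profiles.
\end{lem}

\begin{proof}
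The value $p^f_s(T)$ is a nonincreasing function of $f(T)$, and medians commute
with monotone functions. This gives the second claim.

Suppose that $p^g_s$ clashes with $A_s$. The clash consists of two inequalities,
each comparing one entry of the profile with a constant. If the median of three
numbers satisfies such an inequality, then at least two of the numbers do. So
each inequality holds for at least two of $p^{f_1}_s,p^{f_2}_s,p^{f_3}_s$, and
one of these profiles satisfies both. That profile clashes with $A_s$, a
contradiction.
\end{proof}

Now let $\E$ belong to a rule with a trigger. For $i\in\{1,\dots,n,\infty\}$, put
\[
  S^\E_w(i)=\{\,p^f_n \mid f \text{ is a partial match of $\E$ on $w$ and }
  f(\st(a_0))=i\,\}.
\]
The next lemma is where the exponential is saved.

\begin{lem}[Intervals]
\label{lem:interval}
There are at most $2N_\E+1$ distinct sets among $S^\E_w(1),\dots,S^\E_w(n)$.
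\end{lem}

\begin{proof}
Let $i_1\le i_2\le i_3$, and suppose that $p\in S^\E_w(i_1)\cap S^\E_w(i_3)$ and
$S^\E_w(i_2)\ne\emptyset$. Choose partial matches $f_1,f_2,f_3$ that place
$\st(a_0)$ at $i_1,i_2,i_3$, with $p^{f_1}_n=p^{f_3}_n=p$. Their median places
$\st(a_0)$ at $i_2$. By Lemma~\ref{lem:median}, it is a partial match whose
profile at time $n$ is $p$. Hence $p\in S^\E_w(i_2)$.

List $\emptyset$ first, and then the nonempty sets $S^\E_w(i)$ by increasing
$i$. We have shown that, along this list, each profile enters at most once and
leaves at most once. So consecutive entries differ at most $2N_\E$ times.
\end{proof}

\subsection{Building the automaton}
\label{sec:building}

Consider a rule $\R\equiv a_0[x_0=v_0]\to\E_1\lor\dots\lor\E_k$. Let $Q$ be the
disjoint union of the sets of profiles of $\E_1,\dots,\E_k$, and let
$S_w(i)\subseteq Q$ be the disjoint union of
$S^{\E_1}_w(i),\dots,S^{\E_k}_w(i)$.

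A \emph{successor} of a profile is obtained by replacing each entry $c\ge0$ by
$\min(c+1,d)$, and each entry $-1$ by either $-1$ or $0$. For $S\subseteq Q$,
let $\step_A(S)$ be the set of all successors of members of $S$ that do not
clash with $A$.

\begin{defi}[Automaton of a rule]
The states of the DFA $\cA_\R$ are pairs $(U,\cF)$ with $U\subseteq Q$ and
$\cF\subseteq2^Q$. Only reachable states are kept.
\begin{enumerate}
\item The initial state is $(U_0,\emptyset)$, where $U_0$ consists of the
constant profile $-1$ of each statement.
\item On reading $A$, split $\step_A(U)$ into the set $U'$ of profiles with
$p(\st(a_0))=-1$ and the set $S'$ of the remaining ones. The next state is
$(U',\cF')$, where
\[
  \cF'=\{\step_A(S)\mid S\in\cF\}\cup
  \begin{cases}
    \{S'\} & \text{if } \st(x_0,v_0)\in A,\\
    \emptyset & \text{otherwise.}
  \end{cases}
\]
\item A state is final if every $S\in\cF$ contains a complete profile.
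\end{enumerate}
\end{defi}

\begin{lem}[Reachable states]
\label{lem:invariant}
After reading $w=A_1\cdots A_n$, the automaton $\cA_\R$ is in the state
\[
  \bigl(S_w(\infty),\ \{S_w(i)\mid 1\le i\le n,\ \st(x_0,v_0)\in A_i\}\bigr).
\]
\end{lem}

\begin{proof}
We use induction on $n$; the case $n=0$ holds by definition. The assignments
$f'$ on $wA$ arise from the assignments $f$ on $w$ by changing some values
$\infty$ to $n+1$. This does not affect the profiles up to time $n$, and the
possible profiles $p^{f'}_{n+1}$ are exactly the successors of $p^f_n$. Thus
$f'$ is a partial match if and only if $f$ is one and the chosen successor does
not clash with $A$. It follows that
\[
  S_{wA}(i)=\step_A(S_w(i)) \quad (i\le n),
  \qquad
  S_{wA}(\infty)\cup S_{wA}(n+1)=\step_A(S_w(\infty)).
\]
In the last union, the entry of $\st(a_0)$ is $-1$ in the first part and $0$ in
the second. This is the update performed by $\cA_\R$.
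\end{proof}

For a triggerless rule, $\cA_\R$ is the plain subset automaton. It starts in
$U_0$, applies $\step_A$, and accepts when its set contains a complete profile.
By the same induction, its state after $w$ is the set of profiles $p^f_n$ of all
partial matches on $w$.

The remaining requirements on a plan are checked by a DFA $\cB$ over $\Sigma$.
For each variable, $\cB$ stores the last action on it, if any, and the time
since that action, capped just above the largest finite duration bound. Three
bits record whether the input is empty, whether it has violated
Definition~\ref{def:sequence}, and whether it has violated some $T_x$ or $D_x$.
Each new violation is visible from these data and the next event, and $\cB$
accepts if there has been none. It has $2^{O(|P|^2)}$ states.

We define $\cA_P$ as the product of $\cB$ and the automata $\cA_\R$, for
$\R\in\cS$, all read over $\Sigma$. It accepts when all components do.

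\begin{thm}[Size of the automaton]
\label{thm:size}
For every timeline-based planning problem $P$, the DFA $\cA_P$ has at most
$2^{2^{O(|P|^2)}}$ states and can be constructed in time $2^{2^{O(|P|^2)}}$.
\end{thm}

\begin{proof}
For a rule $\R$ with statements $\E_1,\dots,\E_k$, let
$M=\prod_{j=1}^k(2N_{\E_j}+1)$. Since $k$, $\sum_j|V_{\E_j}|$, and $\log(d+2)$
are all $O(|P|)$, we have $|Q|\le M\le2^{O(|P|^2)}$. By
Lemmas~\ref{lem:invariant} and~\ref{lem:interval}, every reachable state
$(U,\cF)$ has $|\cF|\le M$. A state is therefore described by at most $M+1$
subsets of $Q$, or by just one if $\R$ is triggerless. So $\cA_\R$ has
$2^{O(M^2)}$ states, and the bound for the product follows.

The alphabet has exponential size, and each transition can be computed in time
$2^{O(|P|^2)}$. Hence a search from the initial state constructs $\cA_P$ within
the stated time.
\end{proof}

\subsection{Soundness and completeness}

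It remains to check that the clashes express the semantics of rules.

\begin{lem}
\label{lem:match}
The matches of $\E$ on $w$ are exactly the partial matches $f$ for which $p^f_n$
is complete.
\end{lem}

\begin{proof}
The profile $p^f_n$ is complete if and only if $f$ takes its values in
$\{1,\dots,n\}$. Fix such an $f$. For $0\le c\le d$, the inequality
$p^f_s(T)\ge c$ is equivalent to $f(T)+c\le s$. So the clashes at time $s$ read
as follows:
\[
\begin{array}{ll}
\text{(C1)} & s=f(T) \text{ and } \act(T)\notin A_s;\\
\text{(C2)} & f(\st(a))<s<f(\en(a)) \text{ and } \act(\en(a))\in A_s;\\
\text{(C3)} & f(T')\le s<f(T)+l;\\
\text{(C4)} & f(T)+u\le s<f(T').
\end{array}
\]
Thus (C1) occurs at some time if and only if (M1) fails. Next, (C3) occurs if
and only if a lower bound in (M3) fails: take $s=f(T')$. Likewise, (C4) occurs
if and only if an upper bound fails: take $s=f(T)+u$. Finally, if (M1) and (M3)
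hold, including the added atoms $\st(a)\le_{1,\infty}\en(a)$, then (C2) occurs
if and only if (M2) fails.
\end{proof}

\begin{thm}[Soundness and completeness]
\label{thm:correct}
For every timeline-based planning problem $P$, a word over $\Sigma$ is accepted
by $\cA_P$ if and only if it is a solution plan for $P$.
\end{thm}

\begin{proof}
Let $w$ be the expansion of the input. By Lemma~\ref{lem:invariant}, $\cA_\R$
accepts if and only if $S_w(i)$ contains a complete profile for each time $i$ at
which $\st(x_0,v_0)$ occurs. By Lemma~\ref{lem:match}, this says that $\R$ is
satisfied. In the same way, the automaton of a triggerless rule accepts if and
only if one of its statements has a match. The other requirements are those
checked by $\cB$.
\end{proof}

\section{Controller synthesis}
\label{sec:games}

With deterministic automata at hand, synthesis is a fixpoint computation on a
finite graph.

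\subsection{From the automaton to the arena}

Let $G=(\SV_C,\SV_E,\cS,\cD)$ be a game. Build the DFAs $\cA_\cS$ and $\cA_\cD$
for $(\SV,\cS)$ and $(\SV,\cD)$, using the constant $d$ of $G$ in both. This is
harmless, since the correctness of the construction only requires $d$ to be
large enough.

A starting round can still change the last event, so we keep that event unread.
The \emph{position} of a nonempty partial plan consists of its last event and
the states of $\cA_\cS$ and $\cA_\cD$ just before that event. The empty plan has
a position $\pi_0$ of its own.

\begin{lem}[Arena]
\label{lem:arena}
From the position of a partial plan one can compute whether the plan is
successful, whether it is admissible, which rounds are applicable, and the
position of the outcome of each of them.
\end{lem}

\begin{proof}
Reading the stored event, if any, gives the states of both automata after the
whole plan. These determine success and admissibility, by
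Theorem~\ref{thm:correct}, and the component $\cB$ tells which variables are
open. A round either enlarges the last event or appends a new one, so we can
compute the last event of its outcome and the states before and after it. The
component $\cB$ then tells whether the outcome is an event sequence.
\end{proof}

The positions reachable from $\pi_0$, with rounds as edges, form the
\emph{arena}. By Theorem~\ref{thm:size}, it can be built in time
$2^{2^{O(|G|^2)}}$.

\subsection{Computing the winning strategy and building the controller}

Charlie has to reach a successful position, unless no admissible position is
ever reached. Accordingly, we compute two attractors, one after the other.
\begin{itemize}
\item Initialize $X$ to the successful positions. As long as possible, add a
position at which, for some move, all replies lead into $X$.
\item Initialize $Y$ to the admissible positions outside $X$. As long as
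possible, add a position outside $X$ at which, for every move, some reply leads
into $Y$.
\end{itemize}

\begin{thm}[Controller synthesis]
\label{thm:synthesis}
In any timeline-based game $G$, Charlie has a winning strategy if and only if
$\pi_0\notin Y$. In time $2^{2^{O(|G|^2)}}$ one can decide whether this is the
case and, if so, construct a controller that implements a winning strategy.
\end{thm}

\begin{proof}
Positions are functions of partial plans, so choices made on positions define
strategies. Choices not specified below are arbitrary.

Suppose that $\pi_0\in Y$. At a non-admissible position of $Y$, Eve replies so
as to reach a position that entered $Y$ earlier. At every other position outside
$X$, she replies so as to stay outside $X$, which is possible by the definition
of $X$. Every resulting play visits an admissible position and never enters $X$.
So her strategy is admissible, and no strategy for Charlie is winning.

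Suppose that $\pi_0\notin Y$. At a non-successful position of $X$, Charlie picks
a move all of whose replies lead to positions that entered $X$ earlier. Outside
$X\cup Y$, he picks a move with no reply leading into $Y$, which is possible by
the definition of $Y$. A resulting play that enters $X$ reaches a successful
position. Any other resulting play stays outside $X\cup Y$, so it has no
admissible position and cannot come from an admissible strategy for Eve. Hence
Charlie's strategy is winning.

The controller has the positions as states and starts in $\pi_0$. It outputs the
chosen move and follows the edge determined by Eve's reply. The sets $X$ and $Y$
and the chosen moves are computed in time polynomial in the size of the arena.
\end{proof}

\begin{rem}
Definition~\ref{def:winning} is the winning condition
of~\cite[Definitions~3.15 and~3.16]{AGG24}. The procedure in Section~5 of that
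paper solves a single reachability game, whose target consists of the plans that
are successful or not admissible. The two conditions can differ, because a
domain rule that is unsatisfied now may be satisfied later. Our arena also
solves that reachability game: initialize $X$ to its target and test whether
$\pi_0\in X$.
\end{rem}

\section{Conclusions and future work}
\label{sec:conclusions}

The nested subset construction recognizes solution plans for evident reasons,
and a median argument shows that it has doubly exponential size. This gives
controller synthesis in doubly exponential time, in agreement with the
2EXPTIME-hardness of deciding the winner~\cite{GMO20}.

The size bound uses only that each clash consists of two threshold tests on a
profile and a condition on the current letter. It would be interesting to know
which useful extensions of synchronization rules can be put in this form, and
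how the construction behaves when the arena is explored on the fly.

\appendix

\section{Few disjuncts and small constants}

A finer count, for the same automaton, shows that the second exponential comes
only from the number of disjuncts and the size of the constants.

\begin{prop}
If every rule of $P$ has at most $k$ existential statements, then $\cA_P$ has at
most $2^{(d|P|)^{O(k)}}$ states.
\end{prop}

\begin{proof}
A \emph{pattern} is the restriction of a profile to at most two terms. Each
statement has at most $K=O(d^2|P|^2)$ patterns. Fix a statement $\E$ and a word
$w$.

First, each set $S=S^\E_w(i)$, including the one for $i=\infty$, is determined
by the patterns of its members. We recall the argument of Baker and
Pixley~\cite{BP75}. By Lemma~\ref{lem:median}, $S$ is closed under medians.
Suppose that every pattern of a profile $p$ is a pattern of some member of $S$.
We show, by induction on $|W|$, that for each $W\subseteq V_\E$ some member of
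$S$ agrees with $p$ on $W$. For $|W|\le2$ this is the assumption. Otherwise,
choose distinct $T_1,T_2,T_3\in W$ and, for $r=1,2,3$, a member of $S$ that
agrees with $p$ on $W\setminus\{T_r\}$. Their median agrees with $p$ on $W$.
Taking $W=V_\E$ gives $p\in S$. So $S$ is described by $K$ bits.

Second, the proof of Lemma~\ref{lem:interval} applies to patterns: if the
profiles of $f_1$ and $f_3$ share a pattern, then the profile of the median has
it too. Along the list in that proof, each pattern therefore enters and leaves
at most once. Hence there are at most $2K+1$ distinct sets among
$S^\E_w(1),\dots,S^\E_w(n)$.

By Lemma~\ref{lem:invariant}, a state of $\cA_\R$ now consists of at most
$(2K+1)^k+1$ sets, each described by $kK$ bits. For a triggerless rule, the
first step applies to the profiles of all partial matches of each statement, so
$kK$ bits suffice. Taking the product over all rules and $\cB$ gives the bound.
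\end{proof}

Qualitative rules use only the relations $\le_{0,\infty}$ and, for strict order,
$\le_{1,\infty}$, so they have $d\le2$. Thus, for every fixed $k$, and in
particular without disjunctions, the solution plans of a qualitative problem are
recognized by a DFA with $2^{|P|^{O(1)}}$ states.

\end{document}
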